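\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Pos}{\mathcal P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\re}{\operatorname{Re}}

\title{Non-overshooting delay loops with the maximal number of real poles: strictly proper loops, the MID point in every order, and PI control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A feedback loop made of one delay and a rational transfer function with numerator degree $m$ and denominator degree $n\ge m$ has at most $n+m+1$ real closed-loop poles. We ask whether attaining this number fixes the shape of the step response. For strictly proper loops it does: in every order, and for any positions and multiplicities of the $n+m+1$ real poles, the fundamental solution is nonnegative and the step response is strictly monotone after the dead time. No assumption is made on the zeros or on the infinitely many non-real poles, and the statement fails with one real pole fewer. For biproper loops with integral action, whose responses jump in both directions, we prove that there is no overshoot when the real poles all coincide. Thus a stable loop with integral action tuned to a generic multiplicity-induced-dominancy (GMID) point never overshoots, whatever its order. For PI control of $Ke^{-Ls}$ the three real poles may be distinct. More precisely, if $KK_p=(\rho-1)e^{-\rho}$ with $1\le\rho\le2$ and $KK_i>0$, there is no overshoot if and only if $KK_iL\le\rho^2e^{-\rho}$. Biproper loops of higher order whose real poles do not all coincide are not covered.
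\end{abstract}

\section{Introduction}

Partial pole placement for delay systems assigns finitely many real poles and then shows that no other pole lies to their right. For one delay, a real root of the largest possible multiplicity is dominant in every order, for retarded and for neutral equations \cite{mbn,bmn}. This is the generic multiplicity-induced-dominancy (GMID) property. Dominance has also been proved for distinct real roots, for instance when the delayed term has degree zero \cite{bbn} and for first-order neutral equations \cite{tbt}. The stability theory of rational interpolants of the exponential \cite{ip} is closely related.

A dominant real pole says nothing about the sign of the transient. Even for rational systems with only real poles, monotonicity depends on the zeros, and in high order one works with sufficient conditions \cite{tdj}. A delay adds infinitely many oscillating modes, which at a neutral GMID point decay at the same exponential rate as the real one.

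The time-domain results closest to ours are of first order. It is classical that the fundamental solution of $\dot x(t)=-bx(t-1)$ is positive exactly when $b\le1/e$; see \cite{gl}. Gulgonul \cite{g}, in a study of minimum settling time, found that the GMID tuning of a proportional-integral (PI) controller on a pure delay does not overshoot. The argument there combines a computer-assisted check of the first echoes with a tail estimate, and uses normalizations special to that tuning. On the other hand, a triple-pole PI tuning of a lag-dominated plant can overshoot by more than 20\% \cite{g2}.

Two questions follow, and we have not found either in the literature. Is the observation of \cite{g} an accident of first order, or does maximal multiplicity always prevent overshoot? And is it the multiplicity that matters, or only the number of real poles?

We answer the first question in every order, and the second for strictly proper loops and for PI control. First, a strictly proper loop with the maximal number of real poles has a monotone step response (Theorem 1). Second, a biproper loop with integral action does not overshoot at its GMID point (Theorem 2). Third, we determine all non-overshooting PI gains of a pure delay with $0\le KK_p\le e^{-2}$; they include every stable tuning with three real poles (Theorem 3). The proofs use no machine computation and are independent of \cite{g}. The main idea is to collect all non-real poles in one positive-real function, whose inverse transform becomes nonnegative after two integrations, and to let the real poles supply those integrations.

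Section 2 sets up the loop and the algebraic tools. Section 3 treats strictly proper loops, Section 4 the biproper GMID points, and Section 5 PI control. Section 6 lists the resulting designs and shows that the pole count is sharp. Section 7 concludes.

\section{Problem formulation and positive transforms}

\subsection{Loop, normalization, real poles}

Time is measured in units of the delay $L$. The open loop is $G(s)e^{-s}$, under unity negative feedback, with $G=(-1)^{n+1}Q/P$. Here $P$ is real and monic of degree $n$, and $Q$ is real of degree $m\le n$ with leading coefficient $q$. The characteristic function and the closed-loop transfer function are
\begin{equation}\label{eq:loop}
\Delta(s)=P(s)+(-1)^{n+1}Q(s)e^{-s},\qquad T(s)=\frac{(-1)^{n+1}Q(s)e^{-s}}{\Delta(s)}.
\end{equation}
By poles we mean zeros of $\Delta$, counted with multiplicity, and all sets of poles are multisets. The unit-step response $y$ is taken right-continuous, and $\err=1-y$. Integral action means $P(0)=0$.

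For any $n,m\ge0$ let $\mathcal E_{n,m}$ be the space of functions $P_0+P_1e^{-s}$ with real polynomials of degrees at most $n$ and $m$. Put $N=n+m+1$. The space has dimension $N+1$. By Rolle's theorem, applied $n+1$ times, a nonzero element has at most $N$ real zeros. Hence up to $N+1$ real interpolation conditions are linearly independent, and an element with $N$ real zeros attains both degrees. Each set $S$ of $N$ real numbers therefore determines exactly one function $\Delta=\Delta^S_{n,m}$ of the form \eqref{eq:loop} that vanishes on $S$, and this function depends continuously on $S$. We write
\[
\Omega_J(s)=\prod_{u\in J}(s-u),\qquad F^S_{n,m}=\Delta^S_{n,m}/\Omega_S .
\]
The entire function $F^S_{n,m}$ has no real zero and is positive near $+\infty$, so it is positive on $\mathbb R$. Its sign near $-\infty$ then gives $q>0$. Translating $s$ translates $S$ and preserves the form \eqref{eq:loop}.

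\subsection{The numerator is absorbed by real poles}

Let $\Pos$ be the class of Laplace transforms of nonnegative measures on $[0,\infty)$ that converge in some right half-plane. It is closed under sums, products and real translations of $s$. It contains $1/(s-u)$ for every real $u$.

\medskip\noindent\textbf{Lemma 1 (removing a pole).} \emph{Let $n\ge1$, $u\in S$, $\Delta=\Delta^S_{n,m}$ and $\Delta_-=\Delta^{S\setminus u}_{n-1,m}$, the latter with data $P_-,Q_-,q_-$. Then $Q(u)>0$ and}
\begin{equation}\label{eq:neighbor}
Q\Delta_-+Q_-\Delta=q_-\,\Omega_{S\setminus u}.
\end{equation}

\begin{proof}
The exponential terms on the left cancel. What remains is the polynomial $QP_-+Q_-P$, which has degree $n+m$ and leading coefficient $q_-$ and vanishes on $S\setminus u$. This proves \eqref{eq:neighbor}. Dividing by $\Omega_{S\setminus u}$ and setting $s=u$ gives $Q(u)F^{S\setminus u}_{n-1,m}(u)=q_->0$.
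\end{proof}

\medskip\noindent\textbf{Lemma 2 (absorption).} \emph{Let $m\le n$. For every $J\subset S$ with $|J|\ge m$, the polynomial $Q$ of $\Delta^S_{n,m}$ satisfies $Q/\Omega_J\in\Pos$.}

\begin{proof}
It suffices to take $|J|=m$. We use induction on $m$; for $m=0$, $Q$ is a positive constant. For $m\ge1$ choose $u\in J$ and $v\in S\setminus J$. The elements of $\mathcal E_{n,m}$ vanishing on $S\setminus v$ form a plane. It contains $\Delta^{S\setminus v}_{n,m-1}$ and $(s-u)\Delta^{S\setminus\{u,v\}}_{n-1,m-1}$, which are independent because their delayed terms have different degrees. With $Q_1,Q_2$ the numerators of these two lower-order functions, it follows that
\[
Q=c_1Q_1+c_2(s-u)Q_2 .
\]
The leading coefficients give $c_2>0$, and Lemma 1 gives $c_1=Q(u)/Q_1(u)>0$. Hence
\[
\frac{Q}{\Omega_J}=\frac{c_1}{s-u}\,\frac{Q_1}{\Omega_{J\setminus u}}+c_2\,\frac{Q_2}{\Omega_{J\setminus u}}\in\Pos.\qedhere
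\]
\end{proof}

\subsection{From positive-real functions to positive signals}

A function $V$ is positive real if it is analytic with $\re V\ge0$ in $\re s>0$ and is real for $s>0$. By the Herglotz--Cauer representation, these are exactly the functions
\begin{equation}\label{eq:cauer}
V(s)=\ell s+\int_{[0,\infty)}\frac{s}{s^2+\omega^2}\,d\nu(\omega),\qquad \ell\ge0,\quad\nu\ge0,\quad\int\frac{d\nu}{1+\omega^2}<\infty .
\end{equation}
The reciprocal of a nonzero positive-real function is positive real. The transformation in the next proof is of the kind introduced by Richards \cite{ri}.

\medskip\noindent\textbf{Lemma 3 (two integrations).} \emph{Let $V$ be positive real with $sV(s)$ nonconstant. Let $\eta=dV(d)$ for some $d>0$, or let $\eta=d=0$. Then $1/\big(s\,[sV(s)-\eta]\big)\in\Pos$.}

\begin{proof}
Put $Z(s)=s[sV(s)-\eta]/(s^2-d^2)$. If $d=0$ then $Z=V$. If $d>0$ then \eqref{eq:cauer} gives
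\[
Z(s)=\ell s+\int\frac{s}{s^2+\omega^2}\,\frac{\omega^2}{d^2+\omega^2}\,d\nu(\omega).
\]
So $Z$ is positive real and nonzero, and $1/Z$ has a representation \eqref{eq:cauer} with data $\tilde\ell,\tilde\nu$. The function in the statement is $(1/Z)/(s^2-d^2)$. By Tonelli's theorem it is the transform of
\[
\tilde\ell\cosh(dt)+\int\frac{\cosh(dt)-\cos(\omega t)}{d^2+\omega^2}\,d\tilde\nu(\omega)\ \ge\ 0,
\]
where the integrand is read as $t^2/2$ when $d=\omega=0$.
\end{proof}

We also use Landau's theorem \cite[Chapter II]{wi}: if the transform of a nonnegative measure has a finite abscissa of convergence, that real point is a singularity of the transform.

\section{Strictly proper loops: monotone responses}

\subsection{A Kummer function of matrix argument}

At a GMID point, $F^S_{n,m}$ is a Kummer function \cite{bmn}. For general $S$ the Kummer function of matrix argument takes its place. For a partition $\lambda$, let $\mathsf s_\lambda$ be the Schur function, $h_\lambda$ the product of the hook lengths, and $(\gamma)_\lambda=\prod_{(i,j)\in\lambda}(\gamma+j-i)$. For integers $\gamma\ge\alpha\ge1$ and a finite list $X$ of complex numbers, set
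\[
\Phi(\alpha,\gamma;X)=\sum_{\lambda\text{ with at most }\alpha\text{ parts}}\frac{(\alpha)_\lambda}{(\gamma)_\lambda}\,\frac{\mathsf s_\lambda(X)}{h_\lambda}.
\]
We use the following standard facts \cite[Chapter I]{mac}. Schur functions have nonnegative coefficients and are unchanged when zeros are appended to $X$. They satisfy $\mathsf s_\lambda(1,\dots,1)=(\alpha)_\lambda/h_\lambda$, with $\alpha$ ones, and $\sum_\lambda\mathsf s_\lambda(X)/h_\lambda=\exp\sum_{x\in X}x$. The determinant expansion below is of a well-known type; compare \cite{gr}.

\medskip\noindent\textbf{Lemma 4 (representation).} \emph{If $S\subset(-\infty,0]$ and $X=-S$, then}
\begin{equation}\label{eq:kummer}
F^S_{n,m}(s)=\frac{n!}{(n+m+1)!}\;\frac{\Phi(m+1,\,n+m+2;\,X,-s)}{\Phi(m+1,\,n+m+1;\,X)}.
\end{equation}

\begin{proof}
By continuity we may assume that the points of $S$ are distinct. Consider the determinant with rows $(1,x,\dots,x^n,e^x,xe^x,\dots,x^me^x)$ at $N+1$ points. Expand the exponential columns in powers of $x$. By the Cauchy--Binet formula, the determinant is the sum, over $n<l_0<\dots<l_m$, of the alternants with exponents $0,\dots,n,l_0,\dots,l_m$, with coefficients
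\[
\det\Big[\frac1{(l_i-j)!}\Big]_{i,j=0}^m=\frac{\prod_{i<j}(l_j-l_i)}{\prod_il_i!}.
\]
Write $l_{m+1-i}=\lambda_i+N+1-i$ for $1\le i\le m+1$. The alternant is $\mathsf s_\lambda$ times the Vandermonde determinant. Relative to the empty partition, the numerator above is multiplied by $(m+1)_\lambda/h_\lambda$, by Weyl's dimension formula, and the denominator by $(N+1)_\lambda$. So our determinant is the Vandermonde determinant times $c_{n,m}\Phi(m+1,N+1;\cdot)$, where $c_{n,m}=\prod_{i=0}^m i!/(n+1+i)!$. The computation also holds for $n=-1$, with no monomial columns.

Now take the points to be $X$ and $-s$. As a function of $s$, the determinant lies in $\mathcal E_{n,m}$ and vanishes on $S$. The coefficient of $s^n$ in its polynomial part is, up to sign, the determinant of type $(n-1,m)$ at $X$. Since $c_{n,m}/c_{n-1,m}=n!/N!$, we obtain \eqref{eq:kummer} up to sign. Both sides are positive at $s=0$.
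\end{proof}

\subsection{The positive-real ratio}

The next proof runs a continued fraction backwards. For coincident poles, a continued fraction for Kummer functions, due to Wynn, underlies the dominance proof of \cite{mbn}. For distinct poles the additional ingredient is the inequality \eqref{eq:theta}.

\medskip\noindent\textbf{Proposition 1 (passivity).} \emph{Let $m\le n$ and $S\subset(-\infty,0]$. For $\re s>0$,}
\[
F^S_{n,m}(s)\ne0\qquad\text{and}\qquad\re\frac{F^{S\cup\{0\}}_{n+1,m}(s)}{F^S_{n,m}(s)}>\frac12 .
\]

\begin{proof}
For $i\ge n$ and $j\ge m$, let $\Delta_{i,j}$, $F_{i,j}$ and $q_{i,j}$ refer to $S$ padded with zeros to $i+j+1$ points. For $k\ge0$ put $i=n+k$, $j=m+k$, $A_k=F_{i,j}$ and $B_k=F_{i+1,j}$. We claim that
\begin{equation}\label{eq:ladder}
B_k=\theta_kA_k+(1-\theta_k)\,sA_{k+1},\qquad B_k=sB_{k+1}+\mu_kA_{k+1},
\end{equation}
with $0<\theta_k<1$ and $\mu_k>0$.

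The elements of $\mathcal E_{i+1,j+1}$ that vanish at the real zeros of $\Delta_{i+1,j}$ form a plane. It is spanned by $s\Delta_{i,j}$ and $\Delta_{i+1,j+1}$, which vanish to different orders at $0$. So $\Delta_{i+1,j}$ is a combination of these two functions. The weights sum to one, because all three polynomial parts are monic of degree $i+1$. This gives the first relation. The coefficient of $s^{j+1}e^{-s}$ gives $\theta_kq_{i,j}=(1-\theta_k)q_{i+1,j+1}$, so $0<\theta_k<1$. Next, $s\Delta_{i+1,j}-\Delta_{i+2,j+1}$ lies in $\mathcal E_{i+1,j+1}$ and vanishes at the real zeros of $\Delta_{i+1,j+1}$, so it is a multiple of that function. This gives the second relation, with $\mu_k=B_k(0)/A_{k+1}(0)>0$.

Write $\phi(\gamma)=\Phi(j+1,\gamma;-S)$ and take $\gamma=i+j+2$. All terms of $\phi$ are nonnegative, and $(\gamma)_\lambda^2\ge(\gamma-1)_\lambda(\gamma+1)_\lambda$ factor by factor. The Cauchy--Schwarz inequality gives $\phi(\gamma)^2\le\phi(\gamma-1)\phi(\gamma+1)$. By \eqref{eq:kummer} and $i\ge j$,
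\begin{equation}\label{eq:theta}
\theta_k=\frac{B_k(0)}{A_k(0)}=\frac{i+1}{i+j+2}\,\frac{\phi(\gamma+1)\phi(\gamma-1)}{\phi(\gamma)^2}\ \ge\ \frac12 .
\end{equation}

As $k\to\infty$, each ratio $(\alpha)_\lambda/(\gamma)_\lambda$ occurring in the formulas \eqref{eq:kummer} for $A_k$ and $B_k$ stays in $[0,1]$ and tends to $2^{-|\lambda|}$. By dominated convergence, for each fixed $s$,
\[
A_k(s)\sim\frac{i!}{(i+j+1)!}\,e^{-s/2},\qquad B_k(s)\sim\frac{(i+1)!}{(i+j+2)!}\,e^{-s/2}.
\]
Hence $B_k(s)/A_k(s)\to1/2$ and $\mu_k\to\infty$.

Fix $s$ with $\re s>0$. For all large $k$ it follows that
\begin{equation}\label{eq:induct}
A_{k+1}\ne0\quad\text{and}\quad\re W_k>\frac12,\qquad\text{where}\quad W_k=\frac{B_k}{sA_{k+1}}=\frac{B_{k+1}}{A_{k+1}}+\frac{\mu_k}{s}.
\end{equation}
Suppose \eqref{eq:induct} holds for some $k$. Then $B_k\neq0$, and $\re W_k>1/2$ is equivalent to $|1-1/W_k|<1$. By \eqref{eq:ladder} and \eqref{eq:theta},
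\[
\Big|\frac{A_k}{B_k}-1\Big|=\frac{1-\theta_k}{\theta_k}\,\Big|1-\frac1{W_k}\Big|<1 .
\]
So $A_k\ne0$ and $\re(B_k/A_k)>1/2$. If $k\ge1$, this implies \eqref{eq:induct} for $k-1$. Descending to $k=0$ proves the proposition.
\end{proof}

\subsection{The monotonicity theorem}

\medskip\noindent\textbf{Theorem 1 (monotone response).} \emph{Let $m<n$, and suppose that $\Delta$ has $N=n+m+1$ real zeros $s_1\ge\dots\ge s_N$. Then}
\begin{equation}\label{eq:main}
\frac1\Delta\in\Pos\qquad\text{and}\qquad\frac Q\Delta-\frac{q}{(s-s_2)\cdots(s-s_{n-m+1})}\in\Pos .
\end{equation}
\emph{Thus the fundamental solution is nonnegative, and $(-1)^{n+1}y$ is strictly increasing on $[1,\infty)$. If the loop has integral action and $s_1<0$, then $n$ is odd and $y$ increases to $1$.}

\begin{proof}
The statements \eqref{eq:main} are invariant under translation, so assume $s_2=0$ and put $d=s_1\ge0$. Let $S_-=\{s_2,\dots,s_N\}$ and
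\[
\Delta_-=\Delta^{S_-}_{n-1,m},\qquad\Delta_0=\Delta^{S_-\cup\{0\}}_{n,m},\qquad V=\frac{\Delta_0}{s\Delta_-}.
\]
Since $m\le n-1$, Proposition 1 shows that $V$ is analytic with $\re V>1/2$ in $\re s>0$.

The difference $\Delta_0-\Delta$ lies in $\mathcal E_{n-1,m}$ and vanishes on $S_-$, so it equals $\eta\Delta_-$ for a constant $\eta$. Hence $\Delta=(sV-\eta)\Delta_-$. If $d>0$, evaluation at $d$ gives $\eta=dV(d)$. If $d=0$, then $\Delta=\Delta_0$ and $\eta=0$. Lemma 3 now yields
\[
\Psi:=\frac{\Delta_-}{s\Delta}\in\Pos .
\]
Put $S'=\{s_3,\dots,s_N\}$, so that $\Omega_{S_-}=s\,\Omega_{S'}$. Lemma 1 with $u=s_1$ gives
\begin{equation}\label{eq:split}
\frac{q_-}{\Delta}=\frac{Q_-}{\Omega_{S_-}}+\frac{Q}{\Omega_{S'}}\,\Psi,\qquad
\frac{q_-Q}{\Delta}=\frac{QQ_-}{\Omega_{S_-}}+\frac{Q^2}{\Omega_{S'}}\,\Psi .
\end{equation}
The set $S'$ has $n+m-1\ge2m$ points. Split its $2m$ smallest points into two sets $J,J'$ of size $m$. By Lemma 2, the functions $Q/\Omega_J$, $Q/\Omega_{J'}$ and $Q_-/\Omega_{J'}$ lie in $\Pos$. Therefore all four terms on the right of \eqref{eq:split} lie in $\Pos$. Moreover, the measure of $QQ_-/(\Omega_J\Omega_{J'})$ has an atom of mass $qq_-$ at the origin, and the remaining points of $S_-$ are $s_2,\dots,s_{n-m+1}$. Subtracting the contribution of this atom proves \eqref{eq:main}.

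Return to the original variable. The subtracted term in \eqref{eq:main} is the transform of a function that is strictly positive for $t>0$, so \eqref{eq:loop} gives strict monotonicity. If $s_1<0$, Landau's theorem shows that the transform $Q/\Delta$ converges at $s=0$, so $y(t)\to T(0)$. With integral action $T(0)=1$, and hence $y$ is increasing.
\end{proof}

\section{Biproper loops: the GMID point in every order}

For $m=n$ the argument above is short of one real pole. Monotonicity is in fact lost, as the alternating echo jumps of \cite{g} show. We replace the missing integration by an estimate on the non-real poles.

\subsection{What is known}

Suppose $\Delta$ has a zero of multiplicity $2n+1$ at $s=-\sigma$, and put $p=s+\sigma$. The Pad\'e remainder formula, in the form used in \cite{bmn}, gives $\Delta(s)=D(p)$ with
\begin{equation}\label{eq:pade}
D(p)=(-1)^n\big[R(-p)-R(p)e^{-p}\big]=\frac{p^{2n+1}}{n!}\int_0^1u^n(1-u)^ne^{-pu}\,du,
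\end{equation}
where $R(p)=\sum_{j=0}^nr_jp^j$ and $r_j=(2n-j)!/\big(j!\,(n-j)!\big)$. The function $e^{p/2}D(p)/p^{2n+1}$ is even and of exponential type. Its zeros are purely imaginary, by \cite{bmn} or by Proposition 1. Writing them as $\pm i\zeta_k$ with $0<\zeta_1\le\zeta_2\le\cdots$, Hadamard's theorem gives
\begin{equation}\label{eq:product}
D(p)=\frac{n!}{(2n+1)!}\,p^{2n+1}e^{-p/2}\prod_{k\ge1}\Big(1+\frac{p^2}{\zeta_k^2}\Big).
\end{equation}
We also need the identity
\begin{equation}\label{eq:wronskian}
RD'+(R-R')D=p^{2n}.
\end{equation}
It holds because the exponential terms cancel, leaving a monic polynomial of degree $2n$ that vanishes to order $2n$ at $0$.

Integral action means $R(-\sigma)=0$. This forces $\sigma>0$, and then $D(\sigma)>0$ forces $n$ to be odd. Conversely, such a $\sigma$ exists for every odd $n$.

\subsection{The sum over the spectrum}

\medskip\noindent\textbf{Lemma 5 (linear envelope).} \emph{Let $n$ be odd, and let $\Lambda(t)$ be the inverse transform of $D'/(pD)$. For all $t\ge0$,}
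\[
\max\{0.7\,nt,\ (1.7\,n+1)t-1\}\ \le\ \Lambda(t)\ \le\ (2.3\,n+1)t .
\]

\begin{proof}
We compare $\zeta_k$ with $\beta_k=(n+2k)\pi$. The polynomial $R$ has no imaginary zero: such a zero would also be a zero of $D$, contradicting \eqref{eq:wronskian} and $R(0)>0$. Let $\varphi(\omega)=\omega-2\arg R(i\omega)$, continuous with $\varphi(0)=0$. Then $D(i\omega)=0$ exactly when $\varphi(\omega)\in2\pi\mathbb Z$. Along the segment from $-i\omega$ to $i\omega$, each zero of $R$ changes $\arg R$ by less than $\pi$. So $\varphi(\omega)>\omega-n\pi$, whence $\varphi(\beta_k)>2k\pi$ and $\zeta_k<\beta_k$.

Divide the product in \eqref{eq:product} by
\[
\prod_{k\ge1}\Big(1+\frac{p^2}{\beta_k^2}\Big)=\cosh(p/2)\prod_{l=1,3,\dots,n}\Big(1+\frac{p^2}{l^2\pi^2}\Big)^{-1},
\]
and let $p\to+\infty$. Each quotient of factors increases to $\beta_k^2/\zeta_k^2$, and $D(p)\sim p^n$. Therefore
\[
\Pi_n:=\prod_{k\ge1}\frac{\beta_k^2}{\zeta_k^2}=\frac{2\,(2n+1)!}{n!\,(n!!)^2\,\pi^{n+1}} .
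\]
We have $\Pi_1=12/\pi^2<4/\pi$ and $\Pi_{n+2}/\Pi_n=4(2n+3)(2n+5)/\big((n+2)^2\pi^2\big)<16/\pi^2$. Hence $\Pi_n<(4/\pi)^n$.

Since $|\cos u-(\sin u)/u|\le\min\{u^2/3,\sqrt{1+u^{-2}}\}\le2/\sqrt3$, the derivative of $(\sin\omega t)/\omega$ in $\omega$ is at most $2t/(\sqrt3\,\omega)$ in modulus. So the series
\[
E(t)=2\sum_{k\ge1}\Big(\frac{\sin\zeta_kt}{\zeta_k}-\frac{\sin\beta_kt}{\beta_k}\Big)
\]
converges absolutely, with sum of moduli at most $(2/\sqrt3)\,t\ln\Pi_n\le0.3\,nt$. In particular it can be transformed term by term.

Take logarithmic derivatives of the two products, and use $\tfrac12\tanh(p/2)-\tfrac12=-e^{-p}/(1+e^{-p})$. This gives
\[
\Lambda(t)=(2n+1)t-\chi(t)-\Sigma(t)+E(t),\qquad\Sigma(t)=\sum_{l=1,3,\dots,n}\frac{2\sin l\pi t}{l\pi},
\]
where $\chi(t)=1$ if $\lfloor t\rfloor$ is odd and $\chi(t)=0$ otherwise. The derivative $\Sigma'(t)=\sin((n+1)\pi t)/\sin\pi t$ is at most $n+1$ in modulus. On $[0,1/2]$ its arches alternate in sign and decrease in area, so $0\le\Sigma\le\Sigma(1/(n+1))\le1$ there. Also $\Sigma(1-t)=\Sigma(t)$ and $\Sigma(t+1)=-\Sigma(t)$. Thus $0\le\chi+\Sigma\le\min\{1,(n+1)t\}$ for all $t\ge0$, and the bounds follow.
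\end{proof}

\subsection{The non-overshoot theorem}

\medskip\noindent\textbf{Theorem 2 (biproper GMID points).} \emph{Let $m=n$. Suppose that the loop has integral action and a real pole $-\sigma$ of multiplicity $2n+1$. Then $y(t)<1$ for all $t$. More precisely, $\err(1+t)>nt\,e^{-\sigma(1+t)}$ for $t\ge0$.}

\begin{proof}
Here $n$ is odd and $T(s)=e^{-p}R(p)/D(p)$. Put $c=r_{n-1}=n(n+1)$. The ratio $r_j/r_{j+1}=(j+1)\big(1+n/(n-j)\big)$ lies between $2(j+1)$ and $c$. The lower bound shows that $R-R'$ has positive coefficients. The upper bound shows, on pairing consecutive terms, that $R(-x)<0$ for $x>c$. Hence $\sigma\le c$.

Let $H$ be the inverse transform, in the variable $p$, of $R/(pD)$. By \eqref{eq:wronskian},
\[
\frac{R}{pD}=\frac{R^2}{p^{2n}}\cdot\frac{D'}{pD}+\frac1p\cdot\frac{R(R-R')}{p^{2n}} .
\]
The functions $R^2/p^{2n}=1+2c/p+\cdots$ and $R(R-R')/p^{2n}=1+(2c-n)/p+\cdots$ are polynomials in $1/p$ with positive coefficients. Since $\Lambda\ge0$, the function $H$ grows polynomially and satisfies, for $t,u\ge0$,
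\begin{equation}\label{eq:increment}
H(t+u)-H(t)\ \ge\ \Lambda(t+u)-\Lambda(t)+2c\int_t^{t+u}\Lambda+(2c-n)u .
\end{equation}
From $T(s)/s=e^{-p}(1+\sigma/s)\,R/(pD)$ we obtain
\[
e^{\sigma}y(1+t)=e^{-\sigma t}H(t)+\sigma\int_0^te^{-\sigma u}H(u)\,du ,
\]
while $T(0)=1$ reads $e^\sigma=\sigma\int_0^\infty e^{-\sigma u}H(u)\,du$. Subtract, and write $\bar\Lambda(t)=\sigma\int_0^\infty e^{-\sigma u}\Lambda(t+u)\,du\ge0$. By \eqref{eq:increment},
\begin{align*}
e^{\sigma(1+t)}\err(1+t)&=\sigma\int_0^\infty e^{-\sigma u}\big[H(t+u)-H(t)\big]\,du\\
&\ge\Big(1+\frac{2c}\sigma\Big)\bar\Lambda(t)-\Lambda(t)+\frac{2c-n}{\sigma}\ \ge\ 3\bar\Lambda(t)-\Lambda(t)+\frac32 .
\end{align*}
The average of the two lower bounds in Lemma 5 is $(1.2n+0.5)t-0.5$, so $\bar\Lambda(t)$ strictly exceeds this value. With the upper bound of Lemma 5, the last expression exceeds $(1.3n+0.5)t\ge nt$. On $[0,1)$ we have $y=0$.
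\end{proof}

Theorems 1 and 2 together answer the first question.

\medskip\noindent\textbf{Corollary 1.} \emph{For all $m\le n$, a loop with integral action and a negative pole of multiplicity $n+m+1$ does not overshoot.}

\section{PI control: distinct poles and the exact boundary}

For PI control of $Ke^{-Ls}$, put $a=KK_p$ and $b=KK_iL$, as in \cite{g}. Then $\Delta=s+(as+b)e^{-s}$, and the transform of $\err$ is $1/\Delta$.

\medskip\noindent\textbf{Theorem 3 (non-overshoot boundary).} \emph{Let $b>0$ and $0\le a\le e^{-2}$, and write $a=(\rho-1)e^{-\rho}$ with $1\le\rho\le2$. Then $y(t)\le1$ for all $t$ if and only if $b\le b_c:=\rho^2e^{-\rho}$. Every PI tuning with $b>0$ and three real poles lies in this region.}

\begin{proof}
First let $b=b_c$. With $p=s+\rho$ and $\kappa=\rho-1\in[0,1]$ we have $\Delta=p(1+\kappa e^{-p})-\rho(1-e^{-p})$. So $w(t)=e^{\rho t}\err(t)$ satisfies
\[
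w(t)+\kappa w(t-1)=g(t):=1+\rho\int_{t-1}^tw\qquad(t\ge0),
\]
where we set $w=g=0$ for $t<0$. Hence $w(t)=\sum_{j\ge0}(-\kappa)^jg(t-j)$. If $g(t)\ge g(t-1)$ for all $t$, then $g\ge0$, and pairing consecutive terms gives $w\ge0$. This inequality is clear for $t<1$, because $g=w=e^{\rho t}$ on $[0,1)$.

For $t\ge1$ we have $g(t)-g(t-1)=\rho M(t)$, where
\[
f(t)=w(t)-w(t-1),\qquad\langle\psi\rangle=\int_0^1f(t-u)\psi(u)\,du,\qquad M=\langle1\rangle .
\]
We show that $M>0$. The function $f$ equals $e^{\rho t}$ on $[0,1)$, and $f(t)-M=-\kappa\,(f(t-1)-M)$ for $t\ge1$. The variance $v(t)=\int_{t-1}^tf^2-M^2$ therefore satisfies
\[
v'=(f(t)-M)^2-(f(t-1)-M)^2\le0
\]
almost everywhere. Its initial value $v(1)=\frac12\int_0^1\!\int_0^1(e^{\rho u}-e^{\rho u'})^2du\,du'$ increases with $\rho$, so $v\le(e^2-1)/2<5$.

Let $I=\langle6u(1-u)\rangle$. The polynomial $1-6u+6u^2$ has mean zero and mean square $1/5$ on $[0,1]$. Hence $|M-I|\le\sqrt{v/5}<1$. For any polynomial $\psi$,
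\[
\frac{d}{dt}\langle\psi\rangle=\psi(0)f(t)-\psi(1)f(t-1)+\langle\psi'\rangle .
\]
So $\langle1-\rho u\rangle$ is constant, and its value at $t=1$ is $1$. It follows that
\[
I'=6\langle1-2u\rangle=\frac6\rho\,\big(2-(1-\kappa)M\big).
\]
Now $I(1)>1$. At a first time with $I=1$ we would have $M<2$ and hence $I'>0$, which is impossible. Thus $I>1$ and $M>0$ for all $t\ge1$. This proves $1/\Delta_c\in\Pos$, where $\Delta_c$ is the characteristic function at $b=b_c$.

For $b<b_c$, the expansion $1/\Delta=\sum_{k\ge0}(b_c-b)^ke^{-ks}/\Delta_c^{k+1}$ shows that $\err\ge0$.

Now let $b>b_c$. The real poles solve $h(s)=-b$, where $h(s)=se^s+as$. The derivative $h'=(1+s)e^s+a$ is negative only on an interval ending at $-\rho$, which is empty if $\rho=2$, and $h(-\rho)=-b_c$. So there is no real pole if $a=0$, and exactly one simple real pole $s_*$ if $a>0$. In the latter case
\[
\Delta(\ln a)=2\ln a+\frac ba>2\ln a+\frac{b_c}a=\frac1\kappa-\kappa+2\ln\kappa\ge0,
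\]
so $s_*<\ln a$. Suppose $\err\ge0$. By Landau's theorem, $\Delta$ then has no zero in $\re s>s_*$ if $a>0$, and no zero at all if $a=0$. But $\Delta$ has infinitely many zeros, and for $a>0$ their real parts tend to $\ln a$ \cite{pb}. So the response overshoots.

Finally, three real poles require two zeros of $h'$, counted with multiplicity, which forces $0<a\le e^{-2}$. The preceding count then forces $b\le b_c$.
\end{proof}

The boundary curve joins the classical threshold $(0,e^{-1})$ to the GMID point $(e^{-2},4e^{-2})$. In particular, the pure integral gain $0.3757>e^{-1}$ in Table 3 of \cite{g} does not meet the hard constraint exactly.

\section{Design ladder and sharpness}

On a pure delay the whole of $G$ is at the designer's disposal. Choose $n$ odd, $m<n$, and any set $S$ of $n+m+1$ real numbers. Lemma 1 gives $P(s_1)=-Q(s_1)e^{-s_1}<0$, so $P$ has a real zero to the right of $s_1$. Translating that zero to the origin yields a controller with integral action whose real poles are negative and have the prescribed spacing. By Theorem 1 its response increases to the setpoint.

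Table 1 lists the first designs with coincident poles. In each row $p=s+\sigma$, and the decay rate $\sigma$ is the real zero of the denominator.

\begin{table}[htbp]\centering
\caption{Non-overshooting GMID controllers for a pure delay.}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\hline
$(n,m)$ & $e^{\sigma}G$ & $\sigma$ & step response\\\hline
$(1,0)$ & $1/(p-1)$ & $1$ & monotone (classical)\\
$(1,1)$ & $(p+2)/(p-2)$ & $2$ & no overshoot \cite{g}\\
$(3,2)$ & $(3p^2+24p+60)/(p^3-9p^2+36p-60)$ & $3.638$ & monotone (Theorem 1)\\
$(3,3)$ & $(p^3+12p^2+60p+120)/(p^3-12p^2+60p-120)$ & $4.644$ & no overshoot (Theorem 2)\\\hline
\end{tabular}
\end{table}

The number $n+m+1$ in Theorem 1 cannot be replaced by $n+m$. Take $G=(as+a^2/8)/s^2$ with small $a>0$, so that $(n,m)=(2,1)$. Any pole with $\re s\ge0$ has $|s|\le2a$. With $s=az$, the characteristic equation tends to $z^2+z+1/8=0$, which has two simple negative roots. So for small $a$ the loop is stable and has two real poles near the origin. A third exists because $\Delta(s)\to-\infty$ as $s\to-\infty$. However, the error transform $s/\Delta$ vanishes at $0$. Thus $\int_0^\infty\err=0$, and the response overshoots. The overshooting triple-pole tunings of \cite{g2} are also of type $(2,1)$, one real pole short of the maximum.

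\section{Conclusions and open problems}

The absence of overshoot at the PI GMID point is the first-order case of a general fact: it holds at the GMID point of every stable proper single-delay loop with integral action. For strictly proper loops the cause is the number of real poles, whatever their multiplicities, and the response is strictly monotone. For PI control of a pure delay three real poles again exclude overshoot, and the non-overshoot boundary is explicit for $0\le KK_p\le e^{-2}$.

Three problems remain. We do not know whether Theorem 2 extends to biproper loops of order $n\ge3$ whose $2n+1$ real poles are negative but not all equal; Lemma 5 uses the fact that the whole spectrum lies on one vertical line. The PI boundary for $KK_p>e^{-2}$, where the finite-band optima of \cite{g} lie, is not determined here. Finally, it would be useful to know which additional condition restores monotonicity for loops with only $n+m$ real poles.

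\begin{thebibliography}{99}
\bibitem{mbn} G. Mazanti, I. Boussaada, S.-I. Niculescu, Multiplicity-induced-dominancy for delay-differential equations of retarded type, Journal of Differential Equations 286 (2021) 84--118.
\bibitem{bmn} I. Boussaada, G. Mazanti, S.-I. Niculescu, The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions, Comptes Rendus Math\'ematique 360 (2022) 349--369.
\bibitem{bbn} F. Bedouhene, I. Boussaada, S.-I. Niculescu, Real spectral values coexistence and their effect on the stability of time-delay systems: Vandermonde matrices and exponential decay, Comptes Rendus Math\'ematique 358 (2020) 1011--1032.
\bibitem{tbt} C. Tamekue, I. Boussaada, K. Trabelsi, Prescribed exponential stabilization of scalar neutral differential equations: Application to neural control, arXiv:2406.13730.
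\bibitem{ip} A. Iserles, M. J. D. Powell, On the A-acceptability of rational approximations that interpolate the exponential function, IMA Journal of Numerical Analysis 1 (1981) 241--251.
\bibitem{tdj} H. Taghavian, R. Drummond, M. Johansson, Logarithmically completely monotonic rational functions, arXiv:2302.08773.
\bibitem{gl} I. Gy\H{o}ri, G. Ladas, Oscillation Theory of Delay Differential Equations with Applications, Clarendon Press, Oxford, 1991.
\bibitem{g} S. Gulgonul, Minimum settling-time PI control of pure delay processes under a hard non-overshoot constraint: exact boundary-contact characterization and the role of the MID point, arXiv:2606.15418.
\bibitem{g2} S. Gulgonul, Monotonic, minimum-settling-time PI tuning for first-order-plus-dead-time plants: A tangency characterization, arXiv:2606.22217.
\bibitem{ri} P. I. Richards, A special class of functions with positive real part in a half-plane, Duke Mathematical Journal 14 (1947) 777--786.
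\bibitem{wi} D. V. Widder, The Laplace Transform, Princeton University Press, 1941.
\bibitem{mac} I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press, 1995.
\bibitem{gr} K. I. Gross, D. St. P. Richards, Total positivity, spherical series, and hypergeometric functions of matrix argument, Journal of Approximation Theory 59 (1989) 224--246.
\bibitem{pb} J. R. Partington, C. Bonnet, $H_\infty$ and BIBO stabilization of delay systems of neutral type, Systems \& Control Letters 52 (2004) 283--288.
\end{thebibliography}
\end{document}
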